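# Gradual Classical Logic over Post's Lattice: Only Attribution with Negation Alone Lacks a Finite Equational Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** 'A hat with nothing small and green on it has no small green brooch.' In Arisaka's gradual classical logic this is a law, however many adjectives are listed. This work asks which fragments of the logic have finitely many laws from which all their other laws follow by substitution and replacement. A fragment consists of the object-attribute connective and a finite set of Boolean connectives, under the original semantics. Every such fragment is proved to have a finite equational basis, unless its Boolean part amounts to negation alone, with or without constants. The exceptional fragment has no basis in finitely many variables, and an explicit infinite basis is given for it. Eleven laws and a cancellation rule are also complete for it, and the rule shortens some derivations from size at least $2^{n^\varepsilon}$ to size polynomial in $n$. Tense, modal and short-circuit logics are compared.

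## I. Introduction

*A short request.* A customer wants a hat with nothing small and green on it. He adds that it must not carry a small green brooch. The milliner does not write the second wish down. *End.*

In gradual classical logic [1], [2], hereafter Grad, $F\gtrdot G$ says that the object $F$ has the attribute $G$. The first wish is
$$H=\text{Hat}\gtrdot\neg((\top\gtrdot\text{Small})\gtrdot\text{Green}),$$
and the milliner relies on the equivalence of $H$ with
$$H\gtrdot\neg((\text{Brooch}\gtrdot\text{Small})\gtrdot\text{Green}).$$
Her reasoning mentions only attribution, negation and $\top$. We shall see that no finite stock of equivalences in this vocabulary justifies it for every list of adjectives.

### A. On laws that borrow other connectives

Arisaka develops $\gtrdot$ by examining its interaction with one connective at a time. The resulting rules for $\wedge$ and for $\vee$ stay within the pair examined. But the rule for negating an attributed object brings in $\vee$, and the rule for nested attribution brings in both $\wedge$ and $\vee$. Is this borrowing necessary? Or can each interaction be described completely, by finitely many laws, in its own vocabulary?

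In classical logic no borrowing is ever necessary. Lyndon [11] proved that every finite set of Boolean connectives has a finite equational basis. Our question is whether his theorem survives the addition of $\gtrdot$.

### B. Finite bases: a theorem with one exception

Up to interdefinability there are infinitely many sets of Boolean connectives, and they form Post's lattice. We settle the question for all of them. A finite basis exists except when the Boolean connectives define negation and nothing else besides, possibly, constants (Theorem 2). In particular, nesting needs just three laws of its own.

The exception is the fragment that motivates Grad. Each of Arisaka's three negations, namely attribute, object and attributed-object negation, already causes the failure when it is the only addition to $\gtrdot$ (Corollary 1). We then axiomatise the exceptional fragment in two ways (Theorem 3) and compare the sizes of their derivations (Theorem 4).

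### C. Structure of this work

- The fragments, informally (Section II).
- Terms, laws and their agreement with the semantics of Grad (Section III).
- The classification (Section IV).
- Calculi for the exceptional fragment (Section V).
- Conclusion and earlier work (Section VI).

The longer proofs are in the appendices.

## II. Fragments of Gradual Classical Logic: Logical Particulars

From here on $st$ abbreviates $s\gtrdot t$, and $1,0$ stand for $\top,\bot$. Negation binds more tightly than juxtaposition. Juxtaposition associates to the **left**, unlike the unbracketed $\gtrdot$ of [1]. Thus $xyz$ is an object $x$ with two attributes.

### A. Nestings ($\gtrdot$ alone)

The following hold in Grad.

- (M1) $xyz=xzy$. The order of attributes is immaterial.
- (M2) $xyy=xy$. So is their repetition.
- (M3) $x(yw)z=xy(zw)$. A second-level attribute may change its host.

The third law reflects the synchronisation condition of [1]. For the constants we have:

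- (M4) $x1=x$.
- (M5) $x0=0x=0$.

### B. Attribution and conjunction ($\gtrdot$ and $\wedge$)

Conjunction packs a list of attributes into one term: $yz_1\cdots z_n=y(z_1\wedge\dots\wedge z_n)$. A law about one attribute therefore applies to lists of any length.

### C. Attribution and negation ($\gtrdot$ and $\neg$)

The three negations are $x\,\neg y$ (attribute), $(\neg x)y$ (object) and $\neg(xy)$ (attributed object). In $\neg(yz_1\cdots z_n)$ the object $y$ lies beneath $n$ attributions. The term $1z_1\cdots z_n$ does conjoin the $z_j$, but using it as an attribute of $y$ places them one level too deep.

### D. Sub-Conclusion

These examples suggest that a law with few variables cannot see both $y$ and its whole list of attributes through a negation. They also suggest that permission to change levels would remove the difficulty. Sections IV and V prove both.

## III. Mathematical mappings: terms and laws

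We use the following conventions.

- $B$ is a finite set of Boolean functions, constants allowed. Its *clone* $[B]$ is the set of functions it defines.
- $\gamma$ denotes a finite list $t_1,\dots,t_n$ of terms, and $s\gamma$ is $st_1\cdots t_n$.
- $\mathsf Xt$ abbreviates $1t$.
- A *derivation* from a set $E$ of equations is a sequence of terms. Each step replaces one occurrence of $\sigma p$ by $\sigma q$, where $\sigma$ is a substitution and $p=q$ or $q=p$ is in $E$. Its *size* is its total number of symbols. By Birkhoff's theorem, the derivable equations are those true in all models of $E$.

**Definition 1 (Fragment/Law/Basis).** The algebra $\mathbf G_B$ has universe $\{0,1\}^{\mathbb N}$. The members of $B$ act coordinatewise, and
$$(a\gtrdot b)_i=a_i\wedge b_{i+1}.$$
Coordinate $i\ge0$ is called *level* $i$. A *law* is an equation true in $\mathbf G_B$ under all assignments. A *basis* is a set of laws from which all laws are derivable within the signature of $\mathbf G_B$.

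As usual, the existence of a finite basis is unaffected by exchanging one finite set of operations for another with the same term functions. Here a constant is identified with a constant unary function.

We check that these are the laws of Grad. By the synchronisation condition, a valuation frame of [1] gives a literal a value that depends only on its position in a chain. A frame is therefore an assignment of a sequence to each atom, with the complement $a^c$ read as $\neg a$. A unit chain $s_0(s_1(\cdots s_k))$ of literals and constants is true when each $s_i$ is true at level $i$.

Other formulas are first reduced to $\wedge,\vee$-combinations of such chains, with $k=0$ allowed. The reductions are $\neg s\mapsto s^c$, the De Morgan laws, distribution of $\gtrdot$ over $\wedge$ and $\vee$ on either side, and
$$\neg(sy)\mapsto s^c\vee(s\,\neg y),\qquad xyz\mapsto(xz)\wedge\big((xy)\vee(x(yz))\big).$$

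**Proposition 1.** Two formulas have the same value in every valuation frame of [1] if and only if the equation between them is a law.

*Proof.* Every reduction is a law. For the last one, the right side at level $i$ is
$$x_i\wedge z_{i+1}\wedge\big(y_{i+1}\vee(y_{i+1}\wedge z_{i+2})\big)=x_i\wedge y_{i+1}\wedge z_{i+1},$$
and the others are immediate. Hence the value of a formula in a frame is its value at level 0. Shifting an assignment shifts the value of every term. So agreement at level 0 under all assignments is agreement at all levels. ∎

## IV. Study on finite bases

We use two classical results. Put $m(x,y,z)=x\oplus y\oplus z$.

- **Lyndon [11].** Every two-element algebra with finitely many operations has a finite basis.
- **Post [14].** If $[B]$ contains none of $x\vee(y\wedge z)$, $x\wedge(y\vee z)$ and ternary majority, then it is generated by a set $K\subseteq\{0,1\}$ together with one of
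$$\emptyset,\quad\{\wedge\},\quad\{\vee\},\quad\{m\},\quad\{m,\neg\},\quad\{\neg\}.$$

We treat negation first, then the rest of this list, and then all remaining clones at once.

### A. Negation has no finite basis

Write $\mathbf N=\mathbf G_{\{\neg,1\}}$, with $0=\neg1$.

**Definition 2 (Head/Attributes).** A variable or $1$ is its own head and has no attributes. The term $\neg s$ has the head and attributes of $s$. The term $st$ has the head of $s$, and its attributes are those of $s$ together with $t$. The path from the root of a term to its head is its *spine*.

Induction along the spine gives the following observation.

(†) Fix the values of all variables above level $i$. If all attributes of $t$ are true at level $i+1$, then at level $i$ the term $t$ computes its head or the negation of its head. Otherwise it computes a constant.

**Definition 3 (Background/Profile).** A *background* $\rho$ gives values to all variables at levels $\ge2$. For a term $a$, let $a^\rho$ be its value at level 1, regarded as a function of the level-1 values of the variables. By (†) this is a constant or a literal. The *profile* of $t$ is
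$$P_\rho(t)=\{a^\rho: a\text{ is an attribute of }t\}\setminus\{1\}.$$
Call $t$ *open at $\rho$* if, for some choice of level-1 values, its value at level 0 is a non-constant function of the level-0 values.

Openness depends only on the function that $t$ denotes. By (†), it means that the head of $t$ is a variable and $P_\rho(t)$ is satisfiable.

**Lemma 1 (Open terms).** If $p=q$ is a law of $\mathbf N$ and $p$ is open at $\rho$, then $p$ and $q$ have the same head, and $P_\rho(p)=P_\rho(q)$.

*Proof.* Consider the level-1 values for which the common function is non-constant at level 0. They are exactly the models of $P_\rho(p)$, and exactly the models of $P_\rho(q)$. A satisfiable set of literals is determined by its models. At any such model, the head is the one variable on which level 0 depends. ∎

Fix distinct variables $z_1,\dots,z_n$. Let $\rho_0$ be the background whose values are all 1. For $1\le j\le n$, let $\rho_j$ differ from it only in making $z_j$ false at level 2. The next lemma controls the profile at $\rho_0$, where the term need not be open.

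**Lemma 2 (Invariance).** Let $t$ be open at each of $\rho_1,\dots,\rho_n$. Let $t'$ arise from $t$ in one step by a law $p=q$ of $\mathbf N$ with fewer than $n$ variables. Then $P_{\rho_0}(t)=P_{\rho_0}(t')$.

*Proof.* Let the step replace $\sigma p$ by $\sigma q$. If it occurs within an attribute, that attribute keeps its meaning and the profile is unchanged. So suppose it occurs on the spine.

Choose $j$ such that $z_j$ is not the head of $\sigma v$ for any variable $v$ of the law. By (†), each such $\sigma v$ has the same values at levels $\ge2$ under $\rho_0$ as under $\rho_j$. Let $\tau$ be a background giving these values to $v$.

Since $t$ is open at $\rho_j$, the head of $p$ is a variable. Moreover, some level-1 values make $(\sigma a)^{\rho_j}$ true for every attribute $a$ of $p$. The resulting level-1 values of the terms $\sigma v$ satisfy $P_\tau(p)$. Thus $p$ is open at $\tau$. By Lemma 1, $p$ and $q$ have a common head $h$, and $P_\tau(p)=P_\tau(q)$.

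The attributes of $\sigma p$ are those of $\sigma h$ and the terms $\sigma a$, for $a$ an attribute of $p$. The function $(\sigma a)^{\rho_0}$ is obtained from $a^\tau$ by substituting $(\sigma v)^{\rho_0}$ for each $v$. The same holds for $q$, so $P_{\rho_0}(\sigma p)=P_{\rho_0}(\sigma q)$. The other attributes of $t$ are untouched. ∎

**Theorem 1 (Unboundedly many variables).** Let $n\ge1$ and $\gamma=z_1,\dots,z_n$, and let $x,y,w,u$ be further distinct variables. Each of
$$x\,\neg(1\gamma)\,\neg(y\gamma)=x\,\neg(1\gamma),\tag{1}$$
$$x\,w\,\neg(w\gamma)\,\neg(y\gamma)=x\,w\,\neg(w\gamma),\tag{2}$$
$$x\,w\,(\neg(w\gamma)\,u)\,(\neg(y\gamma)\,u)=x\,w\,(\neg(w\gamma)\,u)\tag{3}$$
is a law of $\mathbf N$. None is derivable from the laws of $\mathbf N$ with fewer than $n$ variables.

*Proof.* If a right side is true at level 0, then some $z_j$ is false at level 2, and in (3) also $u$ is true at level 2. The extra attribute on the left is then true at level 1. So the equations are laws.

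At $\rho_j$, for $j\ge1$, each side has profile $\emptyset$ or $\{w\}$ and is open. Hence every term in a derivation between the two sides is open at these backgrounds, and Lemma 2 applies to every step. But at $\rho_0$ the literal $\neg y$ belongs to the profile of the left side and not to that of the right side. ∎

Equation (1) is the milliner's law.

**Corollary 1 (The three negations).** Add to $\gtrdot$ either $\neg$, with or without constants, or any non-empty set of the binary operations $x\,\neg y$, $(\neg x)y$ and $\neg(xy)$. The resulting algebra on $\{0,1\}^{\mathbb N}$ has no basis in finitely many variables.

*Proof.* Each of these signatures expresses (2) or (3) for all $n$. A derivation in the signature expands into a derivation from laws of $\mathbf N$ with the same variables. ∎

### B. Nestings, conjunction, disjunction and parity

A *monomial* is a term built from variables and constants by $\gtrdot$ alone. Its *content* is defined by $c(v)=\{(v,0)\}$ for variables, $c(0)=c(1)=\emptyset$, and
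$$c(st)=c(s)\cup\{(v,i+1):(v,i)\in c(t)\}.$$
At level 0, a monomial without $0$ denotes the conjunction of the values $v_i$ for $(v,i)$ in its content.

**Lemma 3 (Monomials).** For $K\subseteq\{0,1\}$, those of (M1)–(M5) that belong to the signature form a basis of $\mathbf G_K$.

*Proof.* Monomials are rooted trees, and (M3) lets a subtree change its parent within a level. The full argument is in Appendix A. ∎

**Lemma 4 (One further operation).** For $K\subseteq\{0,1\}$ and $f\in\{\wedge,\vee,m\}$, the algebra $\mathbf G_{K\cup\{f\}}$ has a finite basis.

*Proof.* Every law reduces to laws between monomials. See Appendix B. ∎

### C. All remaining clones

**Lemma 5 (Reconstruction of levels).** If $[B]$ contains $x\vee(y\wedge z)$, $x\wedge(y\vee z)$ or ternary majority, then $\mathbf G_B$ has a finite basis.

*Proof.* Appendix C gives finitely many laws whose models all embed into powers of $\mathbf G_B$. ∎

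**Theorem 2 (Classification).** Let $B$ be a finite set of Boolean functions. Then $\mathbf G_B$ has a finite basis if and only if $[B]$ is neither $[\neg]$ nor $[\neg,0,1]$.

*Proof.* Negation and $\gtrdot$ define both constants, because $x\,x\,\neg x=0$. For the two named clones, $\mathbf G_B$ therefore has the term functions of $\mathbf N$, and Theorem 1 applies. For the same reason, and since $\neg x=m(x,0,1)$, the case $\{m,\neg\}$ of Post's list reduces to $\{m,0,1\}$. Lemmas 3–5 cover that case and all others. ∎

## V. Calculi for attribution with negation

Define
$$s\langle a\rangle_0=s\,\neg a,\qquad s\langle a\rangle_1=\neg((\neg s)\,\neg a).$$
At level $i$, the term $s\langle a\rangle_c$ has value $c$ if $a$ is true at level $i+1$, and the value of $s$ otherwise.

Let $\Sigma$ consist of (M1), (M2), (M4) and the following eight equations.

- (N1) $\neg\neg x=x$
- (N2) $x\,y\,\neg y=0$
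- (N3) $\neg(xy)\,y=(\neg x)\,y$
- (N4) $x(yz)=xy(1z)$
- (N5) $\neg(1x)=1\,\neg x$
- (N6) $x\,\neg(yz)\,\neg(y\,\neg z)=x\,\neg y$
- (N7) $x\,\neg(yz)\,\neg(1z)=x\,\neg(1z)$
- (N8) $x\langle yz\rangle_0\langle w\,\neg z\rangle_1=x\langle w\,\neg z\rangle_1\langle yz\rangle_0$

Let $\Delta$ consist of the following, for all $n\ge0$ and $\gamma=z_1,\dots,z_n$.

- $(\beta_n)$ $x\langle y\gamma\rangle_0\langle(\neg y)\gamma\rangle_0=x\langle1\gamma\rangle_0$
- $(\delta_n)$ $x\langle y\gamma\rangle_0\langle(\neg y)\gamma\rangle_1=x\langle(\neg y)\gamma\rangle_1\langle y\gamma\rangle_0$

All are laws of $\mathbf N$, by direct evaluation. The *cancellation rule* infers $a=b$ from $\mathsf Xa=\mathsf Xb$. It takes laws to laws, because every assignment is a shift of another.

**Theorem 3 (Completeness).**

1. If $a=b$ is a law of $\mathbf N$, then $xa=xb$ is derivable from $\Sigma$. Hence $\Sigma$ with one final cancellation yields every law of $\mathbf N$.
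2. $\Sigma\cup\Delta$ is a basis of $\mathbf N$.

*Proof.* We split into cases on all deeper levels. What remains in each case is a decision list on literals. See Appendix D. ∎

Although one cancellation suffices for completeness, no fixed number of final cancellations gives the efficiency of the unrestricted rule.

**Theorem 4 (Size of derivations).** There are laws $\pi_n=0$ of $\mathbf N$, of size polynomial in $n$, with the following properties.

1. For every finite set $E$ of laws of $\mathbf N$ and every fixed $d\ge0$, there is $\varepsilon>0$ such that, for large $n$, every derivation of $\mathsf X^d\pi_n=\mathsf X^d0$ from $E\cup\Delta$ has size at least $2^{n^\varepsilon}$.
2. For some polynomially bounded $d=d(n)$, the equation $\mathsf X^d\pi_n=\mathsf X^d0$ has a derivation from $\Sigma$ of polynomial size.

*Proof.* The laws express the pigeonhole principle, and $d$ controls the depth of the Frege proofs that derivations can imitate. See Appendix E. ∎

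## VI. Conclusion and Related Thoughts

### A. Gradual Logic/Tense Logic

The connective, its semantics and the three negations are Arisaka's [1], [2]. Those papers study reduction and decidability. By Proposition 1, $\gtrdot$ has the truth condition of von Wright's connective 'and next' [16], which he axiomatised finitely over full classical logic. The functionally complete case of Theorem 2 is thus essentially his. We know of no earlier classification of the proper fragments.

### B. Fragments of Classical and Modal Logic

Theorem 2 is an analogue of Lyndon's theorem [11]. The division into congruence distributive clones and a short remainder follows Berman's proof of that theorem [5]. Finite basis theorems for finite algebras do not apply to $\mathbf G_B$, since $x,\ xx,\ x(xx),\dots$ denote distinct functions.

Step 1 of Appendix C is a standard argument going back to Jónsson [8]. It is close to the result of Aichinger, Behrisch and Rossi [3] that a two-element algebra generates a congruence distributive variety exactly when its solution sets of equations are closed under binary unions. Classifications of modal fragments along Post's lattice, for expressive power, complexity and learnability, are surveyed in [6]. The representation of terms modulo (M1) by rooted trees is well known [10], and decision lists are due to Rivest [15].

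### C. Short-Circuit Logic/Process Algebra

Short-circuit logic [4] also studies equations between negation and an asymmetric conjunction. Its conjunction is associative, so a list can be packed into one term. That is the step unavailable in Section II-C. A closer analogue of Theorem 1 is Moller's result [12] that parallel composition of processes has no finite equational axiomatisation without auxiliary operators, although the invariant there is different.

### D. Conclusion

Among the fragments formed from $\gtrdot$ and Boolean connectives, only negation needs outside help to have its laws finitely listed. Disjunction, which [1] uses, is enough. By Theorem 2, so is any Boolean connective depending on at least two arguments. A cancellation rule serves as well. Fragments generated by arbitrary Grad-definable connectives are not classified here.

## Appendix A: Proof of Lemma 3

Monomials containing $0$ reduce to $0$ by (M5). The others are satisfiable, and two of them denote the same function exactly when their contents agree.

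View $h\,t_1\cdots t_k$ as a tree with root label $h$ and subtrees $t_1,\dots,t_k$. By (M1) the order of children is immaterial.

*Moving.* A subtree can be moved from its parent $p$ to any node $p'$ at the depth of $p$. We use induction on that depth. If $p$ and $p'$ are siblings, apply (M3). Otherwise use the induction hypothesis to make $p'$ a sibling of $p$, make the move, and return $p'$ to its old parent.

*Deleting.* Suppose two nodes at one depth have the same label $h$. Make them siblings and move all their children to one of them. The other can then be deleted, since (M1)–(M3) give
$$x(h\gamma)h=x(h\gamma\gamma)h=x(h\gamma)(h\gamma)=x(h\gamma).$$
A non-root leaf labelled $1$ is deleted by (M4). So is a node labelled $1$ that shares its depth with another node, once its children have been moved.

When no deletion is possible, each depth carries either distinct variables or a single $1$. The greatest depth carries variables unless the whole tree is $1$. The content therefore determines the labels at every depth. Two such trees with equal content differ only in the choice of parents, and moves transform one into the other. ∎

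## Appendix B: Proof of Lemma 4

In each case we take the basis of Lemma 3, a finite basis of $(\{0,1\};f,K)$, and the laws named below.

*Conjunction.* Add $x(y\wedge z)=xyz$ and $(x\wedge y)z=x\wedge(yz)$. These turn every term into a conjunction of monomials. The second law, read backwards, then gives the form $H\gamma$, where $H$ is a conjunction of variables and constants and $\gamma$ is a list of monomials.

If $0$ occurs, the term reduces to $0$. Otherwise it is satisfiable. In a law $H\gamma=H'\gamma'$ without $0$, the terms $H$ and $H'$ have the same variables, and $x\gamma$ and $x\gamma'$ have the same content for a fresh $x$. Both $H=H'$ and $x\gamma=x\gamma'$ are derivable, and hence so is the law.

*Disjunction.* Add distribution of $\gtrdot$ over $\vee$ on both sides, and $x\vee(xy)=x$. Every term becomes a disjunction of monomials. Write $s\le t$ when $s\vee t=t$ is derivable.

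Consider a law between two such disjunctions, and a monomial $s=h\gamma$ without $0$ on one side. Make exactly the content of $s$ true. Some monomial $t=h'\gamma'$ without $0$ on the other side is then true, so $c(t)\subseteq c(s)$. In particular $h'$ is $h$ or $1$. By Lemma 3 and the added laws,
$$s=h\gamma'\gamma\le h\gamma'\le h'\gamma'=t.$$
Thus each side is $\le$ the other.

*Parity.* Add distribution of $\gtrdot$ over $m$ on both sides. Every term becomes an $m$-combination of monomials. By Lemma 3 we may assume that each monomial is $0$ or a fixed representative of its content. Distinct representatives denote distinct square-free products, which are linearly independent over $\mathrm{GF}(2)$. In a law, each representative therefore occurs with the same parity on both sides. So the law is a substitution instance of an identity of $(\{0,1\};m,K)$. ∎

## Appendix C: Proof of Lemma 5

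Let $\mathbf 2=(\{0,1\};B)$. It generates a congruence distributive variety [8]. A majority function suffices for this, and if $f$ is one of the other two functions, then
$$x,\quad f(x,y,z),\quad f(x,z,z),\quad f(z,x,y),\quad z$$
are Jónsson terms. By Jónsson's lemma, the subdirectly irreducible members of the variety are quotients of subalgebras of $\mathbf 2$. Hence, in every member, homomorphisms to $\mathbf 2$ separate elements.

*The basis.* Let $T$ be the list of terms
$$x,\quad x',\quad xy,\quad x'y,\quad x(yz),$$
followed by $xy_1,\dots,xy_k,\ x\,f(y_1,\dots,y_k)$ for each $f\in B$, where $k$ is the arity of $f$. Let $R$ be the set of tuples of values that $T$ takes at level 0 in $\mathbf G_B$.

Let $T^*$ consist of $T$, a copy of $T$ in fresh variables, and two more fresh variables. At level 0 it takes exactly the tuples in $R^*=R\times R\times\{0,1\}^2$. Let $N$ be its length, and choose one term for each of the finitely many $N$-ary term functions of $\mathbf 2$.

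Let $E$ consist of a finite basis of $\mathbf 2$ and the equations $p(T^*)=q(T^*)$, for all chosen $p,q$ that agree on $R^*$. These are finitely many laws of $\mathbf G_B$.

Let $\mathbf A$ be a model of $E$. A *point* is a map $u:A\to\{0,1\}$ preserving the operations in $B$. Call $u$ *good* if it has a *successor*, meaning a point $u'$ with
$$u(ab)=u(a)\wedge u'(b)\quad\text{and}\quad u'(ab)\le u'(a)\qquad(a,b\in A).$$
A constant point is its own successor.

*Step 1. Let $r$ be a non-constant tuple obtained by evaluating $T^*$ in $\mathbf A$ and applying a point. Then either $r\in R^*$, or complementation is an automorphism of $\mathbf 2$ and the complement of $r$ is in $R^*$.*

Let $\mathbf P\le\mathbf 2^{R^*}$ consist of the restrictions of the $N$-ary term functions to $R^*$. By $E$, the map $p|_{R^*}\mapsto p(r)$ is a well-defined homomorphism onto $\mathbf 2$. Its kernel $\theta$ is a maximal congruence.

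The kernels $\theta_s$ of the evaluations at $s\in R^*$ meet in the identity. Distributivity gives $\theta=\bigwedge_s(\theta\vee\theta_s)$, so $\theta_s\subseteq\theta$ for some $s$. Since $\theta_s$ has at most two classes, $\theta_s=\theta$. The evaluations at $r$ and at $s$ thus differ by an automorphism of $\mathbf 2$. Applying them to the projections proves the claim.

*Step 2. A non-constant point $u$ that sends every evaluation of $T$ into $R$ is good.*

Choose $e$ with $u(e)=1$, and put $u'(b)=u(eb)$. Evaluate $T$ with $x=e$. The entries $xy_i$ and $x\,f(y_1,\dots,y_k)$ show that $u'$ is a point. The entries $x',xy,x'y$ show that $u(ab)=u(a)\wedge u'(b)$. The entries $xy$ and $x(yz)$ show that $u'(ab)\le u'(a)$.

*Step 3. If a point $u$ is not good, then $1-u$ is a good point.*

The point $u$ is non-constant, so by Step 2 it sends some evaluation of $T$ outside $R$. Use that evaluation for the first copy in $T^*$, and an arbitrary evaluation for the second. Give the last two variables elements on which $u$ differs. By Step 1, $1-u$ is a point and sends the second evaluation into $R$. Now apply Step 2 to $1-u$.

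*Step 4. Every successor $u'$ is good.*

Otherwise $v=1-u'$ is a non-constant good point, with a successor $v'$. We have both $u'(ab)\le u'(a)$ and $v(ab)\le v(a)$, so both are equalities. Taking $a$ with $v(a)=1$ shows that $v'$ is constantly 1. Thus the constant map 1 is a point, and it is a successor of $u'$. This is a contradiction.

Now let $a\ne b$ in $\mathbf A$. Some point separates them, and by Step 3 some good point $u_0$ does. By Step 4 there is an infinite sequence $u_0,u_1,\dots$ in which each point is a successor of the previous one. The map $e\mapsto(u_i(e))_{i\in\mathbb N}$ is a homomorphism $\mathbf A\to\mathbf G_B$ separating $a$ and $b$. Hence $\mathbf A$ embeds into a power of $\mathbf G_B$ and satisfies all its laws. ∎

## Appendix D: Proof of Theorem 3

### Part 1

All derivations in this part are from $\Sigma$. By (M4), (N4) and (N5),
$$\mathsf X1=1,\qquad\mathsf X(rs)=(\mathsf Xr)(\mathsf Xs),\qquad\mathsf X\neg s=\neg\mathsf Xs.\tag{4}$$
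Variables and $1$ have *height* 0, negation preserves height, and $\mathrm{ht}(st)=\max(\mathrm{ht}(s),\mathrm{ht}(t)+1)$. Fix a finite set $V$ containing the variables under consideration, and a number $D$ exceeding the heights of the terms under consideration.

A *guard* is a list containing, in a fixed order, exactly one of $\mathsf X^iv$ and $\neg\mathsf X^iv$ for each $v\in V$ and $i<D$. Making all members of a guard $\gamma$ true at a level determines, at that level, the value of every term over $V$ of height below $D$. Call $t$ *redundant* for $\gamma$ if $x\,t\,\gamma=x\gamma$ is derivable for a fresh $x$.

*Claim 1. If $t$ has height below $D$, then whichever of $t,\neg t$ is true under $\gamma$ is redundant.*

We prove this for all terms $\mathsf X^it$ of height below $D$, by induction on $t$. For a variable, use (M1) and (M2). For $1$ and for a negation, use (4), (M4) and (N1).

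For $t=rs$, equation (4) gives $\mathsf X^it=r's'$, where $r'=\mathsf X^ir$ and $s'=\mathsf X^is$. The induction hypothesis applies to $r'$ and to $1s'$.

- If both are true, then $x(r's')\gamma=x\,r'(1s')\gamma=x\gamma$ by (N4).
- If $r'$ is false, insert the redundant $\neg r'$ into $x\,\neg(r's')\,\gamma$. It absorbs $\neg(r's')$ by (N6) and (M2), and can then be removed.
- If $1s'$ is false, argue in the same way with (N7).

*Claim 2. Suppose $a$ computes the literal or constant $\ell$ at level 0 whenever $\gamma$ is true at level 1. Then $a\gamma=\ell\gamma$ is derivable.*

Such an $\ell$ exists by (†). We use induction along the spine, whose base case is immediate. For $a=rs$, Claim 1 gives $rs\gamma=r\gamma$ if $s$ is true under $\gamma$. If $s$ is false, Claim 1 and (N2) give $rs\gamma=r\,s\,\neg s\,\gamma=0\gamma$.

For $a=\neg r$, the laws (N3) and (M1) give $(\neg x)\gamma=\neg(x\gamma)\,\gamma$. So $r\gamma=\ell'\gamma$ implies $(\neg r)\gamma=(\neg\ell')\gamma$. This proves Claim 2.

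Let $\gamma_1,\dots,\gamma_k$ be all the guards. Repeated use of (N6), followed by Claim 2, gives
$$x\,\neg a=x\,\neg(\ell_1\gamma_1)\cdots\neg(\ell_k\gamma_k),\tag{5}$$
where the $\ell_j$ depend only on the function denoted by $a$. If $a=b$ is a law, apply (5) to $\neg a$ and to $\neg b$ to obtain $xa=xb$.

### Part 2

Derivations are now from $\Sigma\cup\Delta$. An *instruction* is a symbol $\langle a\rangle_c$, with *colour* $c$. For words $W,W'$ of instructions, write $W\equiv W'$ if $xW=xW'$ is derivable for a fresh $x$. This is a congruence on words. Since $\neg(x\langle a\rangle_c)=(\neg x)\langle a\rangle_{1-c}$ is derivable, it is invariant under exchanging the colours.

Given values at levels $\ge1$, the *output* of a word is the colour of its last instruction whose term is true at level 1. If there is none, the output is $*$. Equivalent words have equal outputs, and we prove the converse.

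Instructions of one colour commute by (M1), and $\langle0\rangle_c$ can be deleted. We also have
$$\langle a\rangle_c\,W\,\langle a\rangle_d\equiv W\,\langle a\rangle_d.\tag{6}$$
To see this, write $s\sim s'$ if $s\,\neg a=s'\,\neg a$ is derivable. This relation is preserved by negation, by (N3), and by appending an attribute, by (M1). By (M2) and (N1), $x\langle a\rangle_c\sim x$, and hence $x\langle a\rangle_cW\sim xW$. Finally, $s\sim s'$ implies $s\langle a\rangle_d=s'\langle a\rangle_d$.

By (5), every instruction splits into instructions $\langle\ell\gamma\rangle_c$, with $\gamma$ a guard and $\ell$ a literal or constant. Distinct guards contain complementary members, so their instructions commute by (M1), (N1) and (N8). Every word is therefore equivalent to a product of blocks, one for each guard. When $\gamma$ is true at level 2, only its block affects the output.

It suffices, then, to compare blocks for one fixed $\gamma$, regarding their outputs as functions of the level-1 values. Write $[\ell]_c=\langle\ell\gamma\rangle_c$. By the variables of a block we mean those of its literals $\ell$. For a literal $\ell$, the laws $\Delta$ and (M1) give
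$$[\ell]_c[\neg\ell]_c\equiv[1]_c,\qquad[\ell]_c[\neg\ell]_d\equiv[\neg\ell]_d[\ell]_c.$$
With (6) these yield two simplifications.

- (a) To the left of $[\ell]_d$, each $[\ell]_c$ can be deleted. Each $[\neg\ell]_c$ can be replaced by $[1]_c$, by first inserting $[\ell]_c$ beside it.
- (b) Everything to the left of $[1]_d$ can be deleted. To delete $[\ell]_c$, temporarily expand $[1]_d$ into $[\ell]_d[\neg\ell]_d$.

So every block is equivalent to a *reduced* block, with no new variables. In a reduced block no variable occurs twice, $[0]_c$ does not occur, and $[1]_c$ can occur only first.

*Claim 3. If a reduced block $U$ outputs $d\in\{0,1\}$ whenever the literal $\ell$ is true, then $U\equiv U[\ell]_d$.*

We use induction on the length of $U$, which is non-empty. If $U=[1]_d$, commute and apply (b). Otherwise $U=U_0[k]_e$ for a literal $k$. If $k=\ell$, then $e=d$ and (6) applies.

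If $k\ne\ell$, then $U_0$ also outputs $d$ whenever $\ell$ is true, because $k$ can be made false without affecting $\ell$ or $U_0$. Moreover $[k]_e$ commutes with $[\ell]_d$: either $k=\neg\ell$, or $k$ and $\ell$ can be true together, which forces $e=d$. Thus $U\equiv U_0[\ell]_d[k]_e\equiv U[\ell]_d$, proving Claim 3.

Let $U,U'$ be reduced blocks with equal outputs. We show $U\equiv U'$ by induction on the number of variables occurring in either. If there are none, each block is empty, $[1]_0$ or $[1]_1$, and they coincide.

Otherwise one of them, say $U$, ends in $[\ell]_d$ for a literal $\ell$. By Claim 3, $U'\equiv U'[\ell]_d$. By (a), we have $U\equiv U_1[\ell]_d$ and $U'\equiv U_1'[\ell]_d$, where $U_1,U_1'$ omit the variable of $\ell$. Making $\ell$ false shows that $U_1$ and $U_1'$ have equal outputs. Reduce them and apply the induction hypothesis. Hence words with equal outputs are equivalent.

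Finally, every term is derivably of the form $\ell W$ with $\ell$ a literal. Negations can be pushed to the head, and a constant head $c$ equals $v\langle1\rangle_c$ by (M4), (N1) and (N2).

Suppose $\ell W=\ell'W'$ is a law. The output of $W$ is $*$ when this term is non-constant at level 0, and is the constant value otherwise. The same holds for $W'$, so $W\equiv W'$. If the output $*$ ever occurs, then $\ell=\ell'$. If it never occurs, then $W\equiv\langle1\rangle_0W$, and so $\ell W=0W=\ell'W$. In both cases the law is derivable. ∎

## Appendix E: Proof of Theorem 4

Let $\varphi_n$ be the usual unsatisfiable conjunction of clauses saying that $n+1$ pigeons occupy $n$ holes without sharing. We use two published results.

- $\neg\varphi_n$ has Frege proofs of polynomial size [7].
- For every fixed depth there is $\varepsilon>0$ such that Frege proofs of $\neg\varphi_n$ of that depth have size at least $2^{n^\varepsilon}$ for large $n$ [9], [13]. Here conjunctions and disjunctions have unbounded arity.

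Translate propositional formulas over $\wedge,\neg,1$ by
$$v^{(d)}=\mathsf X^dv,\quad1^{(d)}=1,\quad(\neg\varphi)^{(d)}=\neg\varphi^{(d)},\quad(\varphi\wedge\psi)^{(d)}=\varphi^{(d)}\psi^{(d-1)},$$
provided no superscript becomes negative. The value of $\varphi^{(d)}$ at level 0 is the value of $\varphi$ on the level-$d$ values. By (4), $\mathsf X\varphi^{(d)}=\varphi^{(d+1)}$ has a derivation from $\Sigma$ of size polynomial in $d$ and the size of $\varphi$.

Write each clause as $\neg(1\wedge\ell_1\wedge\dots\wedge\ell_k)$, and write $\varphi_n$ as the conjunction of $1$ and its clauses, always associating to the left. Put $\pi_n=\varphi_n^{(2)}$. Then $\pi_n=0$ is a law of polynomial size.

### Part 1

Fix $E$ and $d$, and consider a derivation of size $S$. Call a Frege proof *small* if its size is polynomial in $S$ and its depth is bounded, with bounds depending only on $E$ and $d$.

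Set all variables to 1 above level $d+2$, and keep propositional variables $v_i$ for $i\le d+2$. We define a formula $\|s\|_i$ for the value of a term $s$ at level $i$. For $i>d+2$ it is the appropriate truth constant. Otherwise let $b_1,\dots,b_k$ be the attributes of $s$, from the head outwards, and put
$$C_0=\bigwedge_{l\ge1}\|b_l\|_{i+1},\qquad C_j=\neg\|b_j\|_{i+1}\wedge\bigwedge_{l>j}\|b_l\|_{i+1}\quad(1\le j\le k).$$
These cases are exclusive and exhaustive. In case $C_j$, the value of $s$ is a constant or literal $e_j$ read off the spine. Put $\|s\|_i=\bigvee_j(C_j\wedge e_j)$. This formula has depth $O(d+1)$ and size $|s|^{O(d+1)}$, up to a constant factor.

Splitting into the cases $C_j$ gives small proofs of
$$\|\neg s\|_i\leftrightarrow\neg\|s\|_i,\qquad\|st\|_i\leftrightarrow\|s\|_i\wedge\|t\|_{i+1}\tag{7}$$
for all subterms of the derivation.

Consider a step using $p=q$ from $E$. By boundedly many uses of (7), $\|\sigma p\|_i$ and $\|\sigma q\|_i$ are equivalent to fixed Boolean combinations of formulas $\|\sigma v\|_j$. The two combinations are tautologically equivalent, because $p=q$ is a law. So $\|\sigma p\|_i\leftrightarrow\|\sigma q\|_i$ has a small proof.

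For a step using $\beta_k$ or $\delta_k$, put $\Gamma=\bigwedge_j\|\sigma z_j\|_{i+2}$. By $k$ uses of (7), prove
$$\|\sigma(h\gamma)\|_{i+1}\leftrightarrow\|\sigma h\|_{i+1}\wedge\Gamma$$
for $h=y,\neg y,1$, as needed. The step then follows from an instance of a fixed tautology.

Using (7), carry each equivalence through its context, and chain the steps together. This gives a small proof of $\|\mathsf X^d\pi_n\|_0\leftrightarrow\|\mathsf X^d0\|_0$. Again by (7), the right side is refutable, and the left side is equivalent to $\varphi_n$ in the variables $v_{d+2}$. The latter equivalence has a small proof because all subformulas of $\varphi_n$ have bounded depth. We obtain a small proof of $\neg\varphi_n$, and the lower bound on $S$ follows.

### Part 2

A Frege proof converts, with polynomial overhead, into a derivation from a fixed finite set of Boolean identities. This is standard, and goes as follows. Start from $1$ and append the lines one at a time to a conjunction. Use the semilattice laws and, for each Frege rule with premises $p_1,\dots,p_r$ and conclusion $q$, the identity
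$$1\wedge p_1\wedge\dots\wedge p_r=1\wedge p_1\wedge\dots\wedge p_r\wedge q.$$
Then run the construction backwards on all lines but the last. By [7], the equation $\varphi_n=\neg1$ therefore has a Boolean derivation of some polynomial size $S$.

Fix $k$ larger than the sizes of the Boolean identities used. For each such identity $p=q$, the equation $p^{(k-1)}=q^{(k-1)}$ is a law of $\mathbf N$. By Theorem 3(1) and (4), $p^{(k)}=q^{(k)}$ has a fixed derivation from $\Sigma$. Substitute $(\sigma v)^{(e)}$ for each $v$ and apply (4). This derives $(\sigma p)^{(e+k)}=(\sigma q)^{(e+k)}$ in polynomial size.

Take $d=S+k$ and translate every formula of the Boolean derivation with superscript $d+2$. At each replaced position the superscript is $e+k$, with $e$ large enough for all the terms $(\sigma v)^{(e)}$ to be defined. So every step lifts to a derivation from $\Sigma$ of polynomial size. Together with (4), this gives
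$$\mathsf X^d\pi_n=\varphi_n^{(d+2)}=0=\mathsf X^d0$$
in polynomial size. ∎
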